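\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\newtheorem{theo}{\bfseries Theorem}[section]
\newtheorem{prop}[theo]{\bfseries Proposition}
\newtheorem{coro}[theo]{\bfseries Corollary}
\newtheorem{lem}[theo]{\bfseries Lemma}
\newtheorem{defi}{\bfseries Definition}[section]
\newtheorem{exam}{\bfseries Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title[The lengths of exact phase-retrievable frames]{The Lengths of Exact Phase-retrievable Frames in Real, Complex and Quaternionic Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A phase-retrievable frame is exact if each of its vectors is indispensable for phase retrieval. Han, Juste, Li and Sun proved that $\R^n$ has exact phase-retrievable frames of all lengths from $2n-1$ to $n(n+1)/2$, and the complex case was left open. We prove that $\C^n$ has an exact phase-retrievable frame of length $N$ if and only if $m_{\C}(n)\le N\le n^2$, where $m_{\C}(n)$ is the least length of a phase-retrievable frame. The proof does not need the value of $m_{\C}(n)$, which is unknown in general. It treats real, complex and quaternionic scalars together, so that the real theorem is a special case. We also show that the exact phase-retrievable frames of length $N$ for $\C^n$ have positive measure precisely when $m_{\C}(n)\le N\le 4n-4$. Finally, we find all the lengths of real frames with the exact PR-redundancy property whose largest phase-retrievable subspaces have a given dimension. This answers a question of the same authors.
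\end{abstract}
\maketitle

\section{Introduction}

Let $\K$ be $\R$, $\C$ or the quaternions $\mathbb H$, let $\beta=\dim_{\R}\K$, and let $n\ge2$. The elements of $\K^n$ are columns, and scalars act on them from the right. A sequence $\F=\{f_j\}_{j=1}^N$ that spans $\K^n$ is a {\it frame} of length $N$. It has {\it full spark} if any $n$ of its vectors form a basis. Phase retrieval is the problem of recovering a vector $x$ from the numbers $|f_j^*x|$, which can only be done up to a scalar of modulus one. See \cite{BCE,BCMN,CEHV} for the real and complex theory and \cite{CN} for the quaternionic problem.

\begin{defi}
A sequence $\{f_j\}_{j=1}^N$ in $\K^n$ is {\em phase-retrievable} (PR) if the equalities $|f_j^*x|=|f_j^*y|$, $1\le j\le N$, force $y=x\lambda$ for some $\lambda\in\K$ with $|\lambda|=1$. It is an {\em exact PR frame} if, in addition, none of its proper subsequences is PR.
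\end{defi}

Let $\mathcal H_n$ be the real vector space of Hermitian $n\times n$ matrices over $\K$. The spectral theorem holds for all three choices of $\K$ (see \cite{Zh} for $\mathbb H$). We give $\K^n$ the real inner product $\re(x^*y)$ and write $Q[f]=f^*Qf$ for $Q\in\mathcal H_n$. This real quadratic form has gradient $2Qf$, so it vanishes on a nonempty open set only if $Q=0$. By a {\it witness} for $\F$ we mean a nonzero $Q\in\mathcal H_n$ of rank at most two with $Q[f_j]=0$ for all $j$. Put $J=\operatorname{diag}(1,-1)$. The following criterion is standard (cf.\ \cite[Lemma 9]{BCMN}).

\begin{prop}\label{prop-wit}
A finite sequence in $\K^n$ is PR if and only if it has no witness. Every witness for a frame is indefinite of rank two, that is, it equals $V^*JV$ for some $2\times n$ matrix $V$ of rank two.
\end{prop}

\begin{proof}
If $x$ and $y$ violate the definition, then $xx^*-yy^*$ is a witness. Conversely, let $Q$ be a witness. If $Q$ is semidefinite, then every $f_j$ lies in $\ker Q$. In this case the sequence is not a frame, and some nonzero vector has the same measurements as $0$. Otherwise $Q=xx^*-yy^*$ with $x,y$ nonzero and orthogonal, and these two vectors have the same measurements.
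\end{proof}

Three numbers will be used throughout. The first is the least length $m=m_{\K}(n)$ of a PR frame for $\K^n$. The other two are
\[
g=2\beta n-3\beta+2\qquad\text{and}\qquad D=\dim\mathcal H_n=n+\beta\binom n2 .
\]
Their values are as follows.
\[
\begin{array}{c|ccc}
 &\R&\C&\mathbb H\\ \hline
g&2n-1&4n-4&8n-10\\
D&n(n+1)/2&n^2&2n^2-n
\end{array}
\]

\begin{coro}\label{coro-bound}
The length $N$ of an exact PR frame satisfies $m\le N\le D$.
\end{coro}

\begin{proof}
Only the upper bound needs an argument. Let $Q_i$ be a witness for $\{f_j\}_{j\ne i}$. Since the whole frame has no witness, $Q_i[f_j]\ne0$ if and only if $j=i$. Hence $Q_1,\dots,Q_N$ are linearly independent.
\end{proof}

A real frame is PR if and only if it has the {\it complement property}: whenever it is divided into two parts, one of the parts spans \cite{BCE}. In particular $m_{\R}(n)=2n-1$. Han, Juste, Li and Sun \cite[Theorem 2.1]{HJLS} used this criterion to prove that over $\R$ every length allowed by Corollary \ref{coro-bound} occurs. The complex case is recorded as open in \cite{Ju}. More recently, Edidin, Gonzalez and Tamo \cite{EGT} studied exact PR frames under the name {\it vital}. They proved the upper bound in Corollary \ref{coro-bound} for $\R$ and $\C$, showed that it is attained, and constructed real examples from block designs. To our knowledge, the two endpoints $m_{\C}(n)$ and $n^2$ were the only lengths known to occur in $\C^n$ for general $n$.

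The complex case presents two difficulties. First, the complement property no longer implies phase retrieval. Second, the lower endpoint is unknown. Generic frames of length $4n-4$ are PR, and $m_{\C}(n)=4n-4$ when $n-1$ is a power of two \cite{CEHV}. However, $m_{\C}(4)=11$ by \cite{Vi,HK} and $m_{\C}(6)\le19$ by \cite{Ki}. Whenever $m<N$, adding vectors to shorter PR frames gives a nonempty open set of PR frames of length $N$ that are not exact. Thus a generic choice does not settle even the length $4n-4$.

Our main result, Theorem \ref{main}, says that every length from $m$ to $D$ occurs, for each $\K$ and each $n$. The lengths $N\ge g$ are obtained from sparse frames, whose supports are chosen with the help of an inequality for sums of integers. The lengths $m<N\le g$ are obtained by a nonconstructive argument: near a general point of the boundary of the set of PR frames, every PR frame is exact. We do not determine $m$ itself.

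In section 3 we return to real frames that need not be PR. There we complete the generalization of the real theorem given in \cite[Theorem 3.6]{HJLS} and answer the question posed at the end of \cite[section 3]{HJLS}.

\section{Exact Phase-retrievable Frames of All Lengths}

We regard a sequence of length $N$ as a point of $(\K^n)^N=\R^{\beta nN}$.

\begin{theo}\label{main}
Let $\K\in\{\R,\C,\mathbb H\}$ and $n\ge2$.

{\rm (a)} There is an exact PR frame of length $N$ for $\K^n$ if and only if $m\le N\le D$.

{\rm (b)} The set of exact PR frames of length $N$ has nonempty interior if $m\le N\le g$, and it has measure zero for every other $N$.
\end{theo}

The proof needs three lemmas on dimensions and two combinatorial lemmas. The dimension of a semialgebraic set always means its real dimension. We use the following standard facts \cite[Chapters 2 and 9]{BCR}.
\begin{enumerate}
\item[(S1)] Projections and closures of semialgebraic sets are semialgebraic. A nonempty semialgebraic set $Y$ is a finite disjoint union of smooth semialgebraic submanifolds, and $\dim(\overline Y\setminus Y)<\dim Y$.
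\item[(S2)] If a polynomial map sends a semialgebraic set $Y$ onto $Z$, and all its fibers in $Y$ have dimension at most (at least) $k$, then $\dim Y$ is at most (at least) $\dim Z+k$.
\item[(S3)] A closed semialgebraic subset of $\R^L$ of dimension at most $L-2$ has connected complement.
\end{enumerate}
A property holds for {\it generic} points of a real vector space if it holds outside a semialgebraic set of smaller dimension.

Let $B_N\subset(\K^n)^N$ be the set of sequences that are not PR. It is semialgebraic by Proposition \ref{prop-wit} and (S1). It is also closed (cf.\ \cite{Ba}), because witnesses can be normalized to lie in a compact set. For $N\ge n$, a sequence fails to have full spark only if one of its vectors lies in the span of $n-1$ others. By (S2), these sequences form a closed semialgebraic set of codimension at least $\beta$.

The first two lemmas are a form of the dimension count used in \cite{BCE,CEHV}. Let $G$ be the group of $2\times2$ matrices $T$ over $\K$ with $T^*JT=J$.

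\begin{lem}\label{lem-orbit}
Let $\mathcal V$ be a nonempty semialgebraic set of $2\times n$ matrices of rank two which is invariant under left multiplication by $G$. Then
\[
\dim\{V^*JV:V\in\mathcal V\}\le\dim\mathcal V-(3\beta-2).
\]
In particular, the indefinite matrices of rank two in $\mathcal H_n$ form a set of dimension at most $g$.
\end{lem}

\begin{proof}
The derivative of $T\mapsto T^*JT$ at $T\in G$ sends $\frac12(T^*J)^{-1}A$ to $A$ for each $A\in\mathcal H_2$. So it is onto, and $\dim G=4\beta-(\beta+2)=3\beta-2$. The fiber of $V\mapsto V^*JV$ through $V$ contains $GV$, and $T\mapsto TV$ is injective since $V$ has rank two. Now apply (S2).
\end{proof}

\begin{lem}\label{lem-generic}
Let $E_1,\dots,E_M$ be subspaces of $\K^n$. Let $X\subset\mathcal H_n\setminus\{0\}$ be semialgebraic and closed under multiplication by positive numbers, with $\dim X\le p$. Suppose that for each $Q\in X$ there are at least $p$ indices $l$ such that $Q[\,\cdot\,]$ is not identically zero on $E_l$. Then, for generic $(h_1,\dots,h_M)\in\prod_l E_l$, no $Q\in X$ satisfies $Q[h_1]=\dots=Q[h_M]=0$.
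\end{lem}

\begin{proof}
Let $e$ be the real dimension of $\prod_lE_l$. Consider the tuples $(Q,h_1,\dots,h_M)$ with $Q\in X$, $\|Q\|=1$, $h_l\in E_l$ and $Q[h_l]=0$ for all $l$. Here $Q$ ranges over a set of dimension at most $p-1$, and the fiber over each $Q$ has dimension at most $e-p$. So the tuples form a set of dimension at most $e-1$, and the same bound holds for its projection to $\prod_lE_l$.
\end{proof}

Take $E_l=\K^n$ and let $X$ consist of all indefinite matrices of rank two. Since a generic sequence of length $N\ge n$ is a frame, we obtain
\begin{equation}\label{eq-generic}
\dim B_N<\beta nN\qquad(N\ge g).
\end{equation}
In particular $m\le g$. The next lemma goes in the opposite direction. For $\K=\C$ its first assertion is a theorem of Z.~Li \cite[Theorem 1.2]{Li}, whose argument we follow.

\begin{lem}\label{lem-large}
If $N<g$, then $B_N$ has nonempty interior. Moreover, $\dim B_g\ge\beta ng-1$.
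\end{lem}

\begin{proof}
Let $\mathcal T$ be the space of matrices $X=\left(\begin{smallmatrix}A&C\\C^*&0\end{smallmatrix}\right)\in\mathcal H_n$ with $A=(a_{ij})\in\mathcal H_2$ and $a_{11}=0$. Its dimension is $\beta+1+2\beta(n-2)=g-1$. For small $X\in\mathcal T$ the matrix
\[
Q_X=\begin{pmatrix}J+A&C\\C^*&C^*(J+A)^{-1}C\end{pmatrix}=Q_0+X+O(\|X\|^2)
\]
is indefinite of rank two.

Suppose that $X\in\mathcal T$ satisfies $X[f]=0$ whenever $Q_0[f]=0$. The vectors $f=(1,\lambda,0,\dots,0)^t$ give $a_{22}+2\re(a_{12}\lambda)=0$ for all $\lambda$ with $|\lambda|=1$, so $A=0$. The vectors $(1,\pm1,w_3,\dots,w_n)^t$ then give $C=0$. Hence we can choose $f_1,\dots,f_{g-1}$ with $Q_0[f_j]=0$ such that $X\mapsto(X[f_j])_j$ is an isomorphism from $\mathcal T$ to $\R^{g-1}$. By the implicit function theorem, each sequence near $\{f_j\}_{j=1}^{g-1}$ has a witness of the form $Q_X$. This proves the first assertion for $N=g-1$, and deleting vectors proves it for smaller $N$.

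If we append to such a sequence any $f$ with $Q_X[f]=0$, we get a point of $B_g$. These $f$ form a set of dimension $\beta n-1$, as $Q_X$ is indefinite. The second assertion now follows from (S2).
\end{proof}

We turn to the combinatorial lemmas. Write $[n]=\{1,\dots,n\}$. A {\it partial partition of type $(w,r)$} is a family of $r\ge2$ disjoint nonempty subsets of $[n]$, called blocks, whose union has $w$ elements. A subset of $[n]$ {\it crosses} it if the subset meets at least two blocks.

\begin{lem}\label{lem-sums}
For a partial partition of type $(w,r)$, the sums $a+b$ with $a$ and $b$ in different blocks take at least $w+r-3$ values.
\end{lem}

\begin{proof}
We use induction on $w$, the case $w=2$ being clear. Let $w\ge3$, and let $x<y<z$ be the three largest elements of the union of the blocks. Let $z'$ be the largest element of the union outside the block of $z$. Every crossing pair has a member outside that block, so $\{z,z'\}$ is the only crossing pair with sum $z+z'$.

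If $\{z\}$ is not a block, delete $z$. If $\{z\}$ is a block but $\{y\}$ is not, delete $y=z'$. In both cases $w$ drops by one, $r$ is unchanged, and the value $z+z'$ is lost. In the remaining case $\{y\}$ and $\{z\}$ are blocks, so $r\ge3$. Deleting $z$ then lowers $w+r$ by two. The values $z+x$ and $z+y$ are lost, since all remaining sums are at most $x+y$. In each case the induction hypothesis gives the bound.
\end{proof}

A list $S_1,\dots,S_M$ of nonempty subsets of $[n]$, with repetitions allowed, will be called {\it balanced} if each $a\in[n]$ belongs to $S_l$ for exactly $n-1$ indices $l$.

\begin{lem}\label{lem-lists}
{\rm (i)} If $2n-3\le M\le\binom n2$, there is a balanced list of length $M$ such that every partial partition of type $(w,r)$ is crossed by at least $w+r-3$ of its members.

{\rm (ii)} If $n-1\le M\le\binom n2$, there is a balanced list of length $M$ such that every partial partition of type $(w,r)$ is crossed by at least $w-1$ of its members.
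\end{lem}

\begin{proof}
(i) Sort the two-element subsets of $[n]$ into $2n-3$ classes according to their sums $3,4,\dots,2n-1$. Subdivide the classes in any way until there are $M$ nonempty groups, and let $S_l$ be the union of the pairs in the $l$-th group. Pairs with different sums lie in different groups. The $n-1$ pairs containing a given element have different sums, so the list is balanced. By Lemma \ref{lem-sums}, at least $w+r-3$ groups contain a crossing pair.

(ii) If $M\ge2n-3$, use (i). If $M=n-1$, take $S_l=[n]$ for all $l$. Now let $n\le M<2n-3$, and view $[n]$ as a subset of $\Z/M\Z$. For $A\subset[n]$ put $I(A)=A+\{0,1,\dots,n-2\}\subset\Z/M\Z$, and define
\[
S_l=\{a\in[n]:l\in I(\{a\})\},\qquad l\in\Z/M\Z .
\]
Thus $S_l$ meets $A$ if and only if $l\in I(A)$. Adding $\{0,1\}$ strictly enlarges every nonempty proper subset of $\Z/M\Z$. Therefore
\[
|I(A)|\ge\min\{M,|A|+n-2\}\ge n-1\qquad(A\ne\emptyset).
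\]
Taking $A=[n]$ shows that no $S_l$ is empty. Since $|I(\{a\})|=n-1$, the list is balanced.

Given a partial partition of type $(w,r)$, let $A$ be one block and $A'$ the union of the others. Each $l\in I(A)\cap I(A')$ gives a crossing member. If $I(A)$ or $I(A')$ is the whole group, there are at least $n-1\ge w-1$ such $l$. Otherwise there are at least $|I(A)|+|I(A')|-M\ge w+2n-4-M\ge w-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The condition in (a) is necessary by Corollary \ref{coro-bound}. If $N>g$, the exact PR frames of length $N$ lie in $B_{N-1}\times\K^n$, which has measure zero by (\ref{eq-generic}). The PR frames of length $m$ form a nonempty open set, and all of them are exact. It remains to find an exact PR frame when $g\le N\le D$, and a nonempty open set of them when $m<N\le g$. Steps (I) and (II) treat the first range, and steps (III)--(VI) treat the second.

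\medskip
(I). {\it For $g\le N\le D$, there is a PR frame whose $n\times N$ matrix has no zero column and has exactly $1+\beta(n-1)$ nonzero entries in each row.}

As in \cite{HJLS}, the matrix will consist of the identity followed by generic columns with prescribed supports. For $\K=\R$, condition (\ref{eq-cross}) below is the condition of \cite[Lemma 4.10]{EGT}. The idea of grouping matrix positions along antidiagonals, which we used in Lemma \ref{lem-lists}, appears in earlier constructions of measurements \cite{HMW,Ke}.

Note that $g-n=(n-1)+(\beta-1)(2n-3)$, that $D-n=\beta\binom n2$, and that $n-1\le 2n-3\le\binom n2$. So we can write $N-n=M_1+\dots+M_\beta$ with
\[
n-1\le M_1\le\binom n2,\qquad 2n-3\le M_t\le\binom n2\quad(2\le t\le\beta).
\]
Take a list of length $M_1$ from Lemma \ref{lem-lists}(ii) and lists of lengths $M_2,\dots,M_\beta$ from Lemma \ref{lem-lists}(i). Join them into one list $S_1,\dots,S_{N-n}$. Each $a\in[n]$ lies in exactly $\beta(n-1)$ members, and each partial partition $\pi$ of type $(w,r)$ satisfies
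\begin{equation}\label{eq-cross}
|\{l:S_l\text{ crosses }\pi\}|\ge(w-1)+(\beta-1)(w+r-3).
\end{equation}
Let $e_1,\dots,e_n$ be the standard basis and let $E_l=\spn\{e_a:a\in S_l\}$. Consider the frame
\[
\F=\{e_1,\dots,e_n,h_1,\dots,h_{N-n}\},\qquad h_l\in E_l .
\]
For a generic choice, the support of $h_l$ is all of $S_l$, so the rows and columns are as required. We must show that $\F$ is generically PR.

For a partial partition $\pi=\{A_1,\dots,A_r\}$ of type $(w,r)$, let $\mathcal V_\pi$ be the set of $2\times n$ matrices whose columns $v_1,\dots,v_n$ have the following properties: $v_a^*Jv_a=0$ for all $a$; $v_a\ne0$ exactly when $a$ lies in a block; and two nonzero columns are $\K$-proportional exactly when their indices lie in the same block. This is a semialgebraic set of matrices of rank two. It is invariant under $G$ and under positive scalars. Put $X_\pi=\{V^*JV:V\in\mathcal V_\pi\}$.

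Every witness for $\F$ lies in some $X_\pi$. Indeed, it has the form $Q=V^*JV$ with $V$ of rank two, and $v_a^*Jv_a=Q[e_a]=0$. The nonzero columns of $V$ fall into at least two proportionality classes, which define $\pi$.

Fix $\pi$ with $\mathcal V_\pi\ne\emptyset$. The nonzero columns of $V\in\mathcal V_\pi$ can be written as
\[
v_a=\begin{pmatrix}1\\ \lambda_p\end{pmatrix}c_a\qquad(a\in A_p),
\]
where $c_a\ne0$ and $\lambda_1,\dots,\lambda_r$ are distinct scalars of modulus one. Hence $\dim\mathcal V_\pi\le\beta w+(\beta-1)r$, and Lemma \ref{lem-orbit} gives
\begin{equation}\label{eq-dim}
\begin{split}
\dim X_\pi&\le\beta w+(\beta-1)r-3\beta+2\\
&=(w-1)+(\beta-1)(w+r-3).
\end{split}
\end{equation}
If $a\in A_p$ and $b\in A_q$ with $p\ne q$, the $(a,b)$ entry of $Q=V^*JV$ is $\bar c_a(1-\bar\lambda_p\lambda_q)c_b\ne0$. So $Q[\,\cdot\,]$ is not identically zero on $E_l$ when $S_l$ crosses $\pi$. By (\ref{eq-cross}), (\ref{eq-dim}) and Lemma \ref{lem-generic}, a generic $\F$ has no witness in $X_\pi$. As there are finitely many $\pi$, a generic $\F$ is PR.

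\medskip
(II). {\it The frame in step {\rm (I)} is exact.}

Remove a vector $f$ from $\F$, and choose $a$ such that the $a$-th coordinate of $f$ is nonzero. The Hermitian matrices that vanish outside the union of row $a$ and column $a$ have rank at most two, and they form a real vector space of dimension $1+\beta(n-1)$. For such a matrix $Q$, the equation $Q[h]=0$ holds automatically if the $a$-th coordinate of $h$ is zero. Thus the remaining vectors impose at most $\beta(n-1)$ linear conditions on $Q$. A nonzero solution is a witness for them.

\medskip
From now on we assume that $m<N\le g$. Since $m=g$ for $\K=\R$, we have $\beta\ge2$. Write $B=B_N$ and $L=\beta nN$.

\medskip
(III). {\it The boundary $\partial B$ has a nonempty relatively open subset $\Sigma$ which is a smooth hypersurface and consists of full-spark frames.}

The complement of $B$ is open, and it is nonempty since $N\ge m$. By (S1) applied to this complement, $\dim\partial B\le L-1$. If $B$ has interior points, then $\partial B$ disconnects $\R^L$, so $\dim\partial B=L-1$ by (S3). If not, then $\partial B=B$, and Lemma \ref{lem-large} shows that $N=g$ and again $\dim\partial B=L-1$.

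The sequences without full spark form a closed set of dimension at most $L-\beta\le L-2$. So the full-spark frames in $\partial B$ form a relatively open set $Y$ of dimension $L-1$. Decompose $Y$ into manifolds $Y_1,Y_2,\dots$ as in (S1), with $\dim Y_1=L-1$. For $k\ne1$, the set $Y_1\cap\overline{Y_k}\subset\overline{Y_k}\setminus Y_k$ has dimension less than $L-1$. We may therefore take $\Sigma=Y_1\setminus\bigcup_{k\ne1}\overline{Y_k}$.

\medskip
(IV). {\it Let $\F=\{f_j\}_{j=1}^N\in\Sigma$, and let $\nu=(\nu_1,\dots,\nu_N)\in(\K^n)^N$ be a nonzero normal vector to $\Sigma$ at $\F$. Then every witness $Q$ for $\F$ satisfies}
\begin{equation}\label{eq-normal}
\nu_j\in\R\,Qf_j\qquad(1\le j\le N)
\end{equation}
{\it and}
\begin{equation}\label{eq-range}
\operatorname{range}Q=\spn_{\K}\{\nu_1,\dots,\nu_N\}.
\end{equation}

This is analogous to the classical recovery of a common root of several polynomials from the gradient of their resultant \cite{GKZ}. We give a direct proof.

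A suitable neighborhood of $\F$ meets $\partial B$ only in $\Sigma$ and is divided by $\Sigma$ into two connected open sides. Neither side meets $\partial B$, so each is contained in $B$ or disjoint from $B$. At least one side is disjoint from $B$, since $\F\in\partial B$ and $\Sigma\subset B$. A curve transversal to $\Sigma$ enters both sides. Consequently,
\begin{equation}\label{eq-tangent}
\gamma'(0)\perp\nu\quad\text{for every smooth }\gamma:(-\varepsilon,\varepsilon)\to B\text{ with }\gamma(0)=\F .
\end{equation}

Moving $f_j$ inside the cone $Z=\{h:Q[h]=0\}$, with the other vectors fixed, keeps the sequence in $B$. If $Qf_j\ne0$, then near $f_j$ the cone is a smooth hypersurface with normal $Qf_j$, and (\ref{eq-normal}) follows from (\ref{eq-tangent}). If $Qf_j=0$, then $f_j+th\in Z$ for all $h\in Z$ and $t\in\R$, so $\re(\nu_j^*h)=0$ for all $h\in Z$. The zeros of an indefinite real quadratic form span the whole space, as one sees by diagonalizing the form. Hence $\nu_j=0$, and (\ref{eq-normal}) holds in this case too.

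By (\ref{eq-normal}), all the $\nu_j$ lie in the range of $Q$, which has dimension two over $\K$. Suppose that (\ref{eq-range}) fails. Then $\nu_j=xc_j$ for a unit vector $x$ and scalars $c_j$, not all zero. Applying an invertible matrix to all the vectors of a sequence preserves $B$. So for each $z\in\K^n$ we may use the curve $\gamma(t)=\{(I+txz^*)f_j\}_j$ in (\ref{eq-tangent}). As $\re(ab)=\re(ba)$ in $\K$, this gives
\[
0=\sum_j\re(\nu_j^*xz^*f_j)=\sum_j\re(\bar c_jz^*f_j)=\re\Big(z^*\sum_jf_j\bar c_j\Big).
\]
Therefore $\sum_jf_j\bar c_j=0$, and the vectors $f_j$ with $c_j\ne0$ are linearly dependent. On the other hand, (\ref{eq-normal}) and $Q[f_j]=0$ give $(f_j^*x)c_j=f_j^*\nu_j=0$. So all these vectors lie in the hyperplane $\{h:x^*h=0\}$. The vectors of a full-spark frame that lie in a hyperplane number at most $n-1$, and hence are independent. This contradiction proves (\ref{eq-range}).

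\medskip
(V). {\it There is a point of $\Sigma$ at which $\nu_1,\dots,\nu_N$ are all nonzero.}

For each $i$, the condition $\nu_i\ne0$ defines an open subset of $\Sigma$. It suffices to show that this subset is dense. Suppose instead that $\nu_i$ vanishes on a neighborhood in $\Sigma$ of some $\F=\{f_l\}_{l=1}^N$. Let $\nu$ be a nonzero normal at $\F$, and choose $j\ne i$ with $\nu_j\ne0$. Near $\F$, the hypersurface $\Sigma$ is the graph of a smooth function $\varphi$, defined on a box, which expresses one real coordinate of the $j$-th vector in terms of the other $L-1$ coordinates. The vanishing of $\nu_i$ means that $\varphi$ does not depend on the $i$-th vector.

For $h$ near $f_i$, let $\F_h$ be obtained from $\F$ by replacing $f_i$ with $h$. By the last paragraph, $\F_h\in\Sigma$, and the same vector $\nu$ is normal to $\Sigma$ at $\F_h$. Choose a witness $Q_h$ for $\F_h$. By (\ref{eq-normal}), we can multiply it by a nonzero real number so that $Q_hf_j=\nu_j$. By (\ref{eq-range}), all the $Q_h$ have the same range, and hence the same kernel $W$. This kernel has dimension $n-2$ over $\K$, and $f_j\notin W$.

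The Hermitian matrix $R=Q_h-Q_{f_i}$ annihilates both $W$ and $f_j$, so its rank is at most one. Also $R[f_l]=0$ for all $l\ne i$. The sequence $\{f_l\}_{l\ne i}$ is a frame, because $\F$ has full spark and $N-1\ge m\ge n$. By Proposition \ref{prop-wit} it has no witness of rank one, so $R=0$. It follows that $Q_{f_i}[h]=Q_h[h]=0$ for all $h$ near $f_i$. This forces $Q_{f_i}=0$, a contradiction.

\medskip
(VI). {\it Every PR frame sufficiently close to a point as in step {\rm (V)} is exact.}

Let $\F$ be such a point and $\nu$ a nonzero normal there. On a small ball around $\F$, write $\Sigma=\{\rho=0\}$, where $\rho$ is smooth with gradient $\nu$ at $\F$. Let $\eta_i\in(\K^n)^N$ have $i$-th component $\nu_i$ and all other components zero. The derivative of $\rho$ at $\F$ along $\eta_i$ is $\|\nu_i\|^2>0$. So we can fix a small $\varepsilon>0$ such that
\[
\rho(\F'-\varepsilon\eta_i)<0<\rho(\F'+\varepsilon\eta_i)\qquad(1\le i\le N)
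\]
for $\F'=\F$, and hence for all $\F'$ in an open neighborhood $O$ of $\F$. For each $\F'\in O$ and each $i$, there is then a $t$ with $\F'+t\eta_i\in\Sigma\subset B$. This sequence differs from $\F'$ only in the $i$-th vector, so $\F'$ without its $i$-th vector is not PR. Thus all the frames in $O\setminus B$ are exact PR frames. This set is open, and it is nonempty because $\F\in\partial B$. The theorem is proved.
\end{proof}

With the values of $m_{\C}(n)$ from \cite{CEHV,Vi,HK} quoted in the introduction, we get the following.

\begin{coro}
For every $n\ge2$ and $4n-4\le N\le n^2$, there is an exact PR frame of length $N$ for $\C^n$. If $n-1$ is a power of two, no other length occurs. For $\C^4$, the lengths that occur are $11,12,\dots,16$.
\end{coro}

Exact PR frames correspond to vital rank-one positive operator-valued measures \cite[Remark 2.8]{EGT}. So Theorem \ref{main} also gives all possible numbers of outcomes of such measurements.

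\begin{exam}
\normalfont
Let $\K=\C$ and $n=4$. Writing $12$ for $\{1,2\}$ and so on, the lists of Lemma \ref{lem-lists} are
\begin{align*}
\mathcal L_3&=(1234,1234,1234),&\mathcal L_4&=(123,124,134,234),\\
\mathcal L_5&=(12,13,24,34,1234),&\mathcal L_6&=(12,13,14,23,24,34).
\end{align*}
Joining $\mathcal L_5$ to $\mathcal L_3$, $\mathcal L_4$, $\mathcal L_5$ or $\mathcal L_6$ gives the supports for $N=12,13,14,15$, and two copies of $\mathcal L_6$ give $N=16$. For $N=14$, with $\mathrm i=\sqrt{-1}$, one may take the columns of
\[
\left(\begin{array}{cccc|ccccc|ccccc}
1&0&0&0&1&1&0&0&1&1&1&0&0&1\\
0&1&0&0&1&0&1&0&1&\mathrm i&0&1&0&1\\
0&0&1&0&0&1&0&1&1&0&\mathrm i&0&1&\mathrm i\\
0&0&0&1&0&0&1&1&1&0&0&\mathrm i&\mathrm i&\mathrm i
\end{array}\right).
\]
Indeed, if $Q=(q_{ab})\in\mathcal H_4$ satisfies $Q[f]=0$ for every column $f$, then $Q$ is antidiagonal and $q_{14}=-q_{23}$. So its rank is $0$ or $4$, and the frame is PR. Each row has seven nonzero entries, so the frame is exact by step (II).
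\end{exam}

\section{Exact PR-redundancy and Phase-retrievable Subspaces}

In this section $\K=\R$. We recall two notions from \cite{HJLS}. A frame $\F=\{f_j\}_{j=1}^N$ has the {\it exact PR-redundancy property} if no proper subsequence has the same set of witnesses. Equivalently, for each $i$ there is a $Q_i\in\mathcal H_n$ of rank at most two with
\begin{equation}\label{eq-dual}
Q_i[f_i]\ne0,\qquad Q_i[f_j]=0\quad(j\ne i).
\end{equation}
The second notion is the number
\[
d(\F)=\min_{\Lambda\subset[N]}\max\big\{\dim\spn\{f_j\}_{j\in\Lambda},\ \dim\spn\{f_j\}_{j\notin\Lambda}\big\},
\]
which lies between $n/2$ and $n$. By \cite[Theorem 3.2]{HJLS}, it is the largest dimension of a subspace on which $\F$ does phase retrieval.

In \cite[Theorem 3.6]{HJLS}, frames with the exact PR-redundancy property and $d(\F)=k$ are constructed for lengths up to $k(k+1)/2+(n-k)(n-k+1)/2$. That paper gives a longer example for $(n,k)=(3,2)$ and asks for the largest possible length. The answer exceeds the above number by $(n-k)(2k-n)$.

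\begin{theo}\label{thm-red}
Let $k$ be an integer with $n/2\le k\le n$. There is a frame $\F$ of length $N$ for $\R^n$ with the exact PR-redundancy property and $d(\F)=k$ if and only if
\[
\max\{n,2k-1\}\le N\le\frac{n(n+1)}2-(n-k)^2 .
\]
\end{theo}

\begin{proof}
Put $s=n-k$, so that $0\le s\le k$. Let $\F$ be such a frame. Clearly $N\ge n$. Also $N\ge2k-1$, since otherwise $\F$ could be divided into two parts with at most $k-1$ vectors each. As $d(\F)=k$, the frame lies in the union of two $k$-dimensional subspaces $U_1$ and $U_2$, and $U_1^\perp\cap U_2^\perp=\{0\}$ because $\F$ spans. Choose bases $\{u_a\}_{a=1}^s$ of $U_1^\perp$ and $\{v_b\}_{b=1}^s$ of $U_2^\perp$. These $2s$ vectors are independent, and hence so are the $s^2$ matrices $u_av_b^t+v_bu_a^t$. Their quadratic forms vanish at every $f_j$. By (\ref{eq-dual}), they remain independent when $Q_1,\dots,Q_N$ are added to them. Therefore $N+s^2\le n(n+1)/2$.

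For the converse, let $P$ be the orthogonal projection onto $U=\spn\{e_1,\dots,e_k\}$. If $P\F$ contains a PR frame for $U$, then $d(\F)\ge k$ by the complement property. This will be true of both frames below, so we only need to check that $d(\F)\le k$ and that (\ref{eq-dual}) can be satisfied.

Case (i). Suppose that $\max\{n,2k-1\}\le N\le k(k+1)/2+s$.

We modify the construction in \cite[Theorem 3.6]{HJLS}. Put $N_0=\max\{2k-1,N-s\}$ and $p=N_0+s-N$. Then
\[
2k-1\le N_0\le k(k+1)/2,\qquad 0\le p\le s,\qquad k+p\le N_0 .
\]
By Theorem \ref{main}, or trivially if $k=1$, there is an exact PR frame $\{h_j\}_{j=1}^{N_0}$ for $U$. Order it so that $h_1,\dots,h_k$ is a basis. Replace $h_j$ by $h_j+e_j$ for $k<j\le k+p$, and append the vectors $e_b$ with $k+p<b\le n$. The result is a frame $\F$ for $\R^n$ of length $N_0+s-p=N$. Only $s\le k$ of its vectors lie outside $U$, so $d(\F)\le k$. For the vector that comes from $h_i$, we obtain (\ref{eq-dual}) from a witness for $\{h_j\}_{j\ne i}$ on $U$, extended by zero on $U^\perp$. For an appended vector $e_b$ we use $e_be_b^t$.

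Case (ii). Suppose that $k(k+1)/2+s<N\le n(n+1)/2-s^2$.

Now $\binom k2<N-n\le\binom n2-s^2$. Choose a set $\Gamma$ of $N-n$ two-element subsets of $[n]$ which contains every pair inside $[k]$ and no pair $\{a,b\}$ with $a\le s$ and $b>k$. Let
\[
\F=\{e_a:a\in[n]\}\cup\{e_a+e_b:\{a,b\}\in\Gamma\}.
\]
This is a subsequence of the frame in \cite[Proposition 3.2]{EGT}. Its members in $U$ form a PR frame for $U$, since no nonzero quadratic form on $U$ vanishes at all of them. Every member of $\F$ lies in $U$ or in $\spn\{e_{s+1},\dots,e_n\}$, so $d(\F)\le k$. Finally, the quadratic form $x_ax_b$ gives (\ref{eq-dual}) for $e_a+e_b$, and the form $x_a\big(x_a-\sum_{b\ne a}x_b\big)$ gives it for $e_a$. Each is a product of two linear forms, and so has rank at most two.
\end{proof}

\end{document}
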